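# Extensions of Partially Defined Boolean Functions by k Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boolean function is a k-interval function if, for some order of its variables, its truepoints read as binary numbers form at most k intervals. Čepek, Kronus and Kučera showed how to decide in polynomial time whether a partially defined Boolean function has an extension with one interval. We solve the problem for every fixed k, in time $O(n^{2k}m)$ for n variables and m given points. The exponent 2k is optimal under the Orthogonal Vectors conjecture for 2k lists, even if any polynomial dependence on m and any constant approximation factor are allowed. When k is part of the input, the problem is NP-complete, and it is W[P]-complete with parameter k. The least number of intervals is NP-hard to approximate within $(nm)^{1-\varepsilon}$.

**Key–Words:** partially defined Boolean function, k-interval function, variable order, parameterized complexity

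## 1 Introduction

Schieber, Geist and Zaks [13] studied Boolean functions whose truepoints form an interval of integers. Representations by several intervals are treated in the thesis of Kronus [9] and, as switch-lists, by Čepek and Chromý [3]. The number of intervals depends on the order of significance of the variables, and finding a good order is the main algorithmic difficulty.

In an extension problem [1] we are given a set T of truepoints and a set F of falsepoints in $\{0,1\}^n$, and we seek a function of a prescribed class that agrees with them. Put $m=|T|+|F|$. The main theorem of Čepek, Kronus and Kučera [5] (see also [6]) solves this problem in polynomial time for one interval. For arbitrary fixed k, the closest result we know is due to Čepek and Hušek [4], who recognize k-interval functions given by DNFs from a tractable class. Their input determines the whole function, whereas here the missing values must be chosen together with the order.

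We prove the following.

- A k-interval extension can be found, or shown not to exist, in time $O((2k)^{2k-1}n^{2k}m)$ (Theorem 6).
- For every fixed k, time $n^{2k-\varepsilon}m^{O(1)}$ would refute the Orthogonal Vectors conjecture for 2k lists. For $k\ge2$, time $n^{2k-1-\varepsilon}m^{O(1)}$ would give an exponential speedup for satisfiability of general circuits (Theorem 11).
- With parameter k the problem is W[P]-complete, and the least k is NP-hard to approximate within $(nm)^{1-\varepsilon}$ (Theorem 12).

The greedy step of our algorithm generalizes the elimination rules of [5]. Recursion on the most significant variable, with several restrictions sharing one order, also comes from the earlier work [4, 5]. For the lower bounds we show that an order giving only k intervals can make $2k-1$ independent choices and then evaluate a circuit on them. We combine this construction with a gap amplification of Marx [10] and with universal sets [12].

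For $k=1$ our bound is $O(n^2m)$, while [5] states $O(n(n+m))$. The analysis there allows that much time for one execution of step 25 of its Algorithm 10. This step lies in a loop with up to n iterations, so the argument supports only $O(n^2(n+m))$. We do not attain the stated bound. Proposition 13 shows that it would yield a linear-time test for a zero entry in a Boolean matrix product.

### 1.1 Outline

Section 2 restates the problem in terms of binary words. Section 3 gives the algorithm and two variants of it. Section 4 contains the lower bounds, and Section 5 lists open problems.

## 2 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. Points of T have *label* 1 and points of F have label 0. An *extension* is a Boolean function agreeing with all labels. For a set E of points, let $E|_{j=e}=\{u\in E: u_j=e\}$.

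An *order* lists the variables from the most significant to the least significant, and so identifies points with integers.

**Definition 1.** *A function is a* k-interval function *if, under some order, its truepoints form a union of at most k intervals. The least k for which $(T,F)$ has such an extension is denoted by $\mathrm{int}(T,F)$.*

The *word* of a set $E\subseteq T\cup F$ under an order is the sequence of labels of its points, sorted increasingly. For a fixed order, the least number of intervals in an extension equals the number of maximal blocks of ones in the word of $T\cup F$. Indeed, one interval covers each block, and no interval can meet two blocks. The intervals are found by radix sort in time $O(nm)$. In particular, $\mathrm{int}(T,F)\le|T|$.

**Definition 2.** *A binary word has* type $(\alpha,s)$ *if it is a concatenation of $s+1$ constant blocks, possibly empty, whose letters are $\alpha,\alpha+1,\dots,\alpha+s$ modulo 2.*

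A word has at most k maximal blocks of ones exactly when it has type $(0,2k)$. Two properties follow directly from the definition.

- **(W1)** A subsequence of a word of type $(\alpha,s)$ has type $(\alpha,s)$.
- **(W2)** A concatenation $ww'$ has type $(\alpha,s)$ if and only if, for some $0\le p\le s$, the word w has type $(\alpha,p)$ and $w'$ has type $(\alpha+p,s-p)$.

A *prefix* is an initial segment of an order. An assignment to the variables of a prefix is *mixed* if it agrees both with a point of T and with a point of F.

**Lemma 3.** *If some prefix of an order has M mixed assignments, then every extension needs at least $M/2$ intervals under that order.*

**Proof:** The points agreeing with one assignment are consecutive. Hence each mixed assignment gives its own pair of adjacent distinct letters in the word of $T\cup F$. A maximal block of ones takes part in at most two such pairs. □

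## 3 k-Interval Extensions of pdBfs

A *state* consists of a set I of variables and a list of *tasks* $(E,\alpha,s)$. The sets E are disjoint subsets of $T\cup F$, the points of each E agree outside I, and each *budget* s is a positive integer. An order of I *solves* the state if, for every task, the word of E has type $(\alpha,s)$. We want to solve the state with $I=[n]$ and the single task $(T\cup F,0,2k)$.

A variable $j\in I$ is *left-free* for $(E,\alpha,s)$ if all points of $E|_{j=0}$ have label $\alpha$. It is *right-free* if all points of $E|_{j=1}$ have label $\alpha+s$ modulo 2. In either case it is *free*.

A *j-successor* of a state is obtained by removing j from I and replacing each task, at its place in the list, as follows.

1. If j is left-free, use $(E|_{j=1},\alpha,s)$.
2. If j is right-free but not left-free, use $(E|_{j=0},\alpha,s)$.
3. Otherwise choose p with $0<p<s$ and use the two tasks $(E|_{j=0},\alpha,p)$ and $(E|_{j=1},\alpha+p,s-p)$.

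There is no j-successor if case 3 applies to a task of budget 1. There is exactly one if j is free for all tasks.

**Algorithm 4.** SOLVE

**Input:** A state with variable set I.
**Output:** An order solving the state, or **NO** if there is none.

```
1: σ := the empty sequence
2: while some j ∈ I is free for all tasks do
3:     append j to σ and replace the state by its j-successor
4: if I = ∅ then return σ
5: for each j ∈ I and each j-successor of the state do
6:     call SOLVE on this successor
7:     if it returns an order σ' then return σ followed by σ'
8: return NO
```

The choices in step 2 are never revised. The algorithm branches only when a budget must be divided, and this can happen at most $2k-1$ times along a branch. The next lemma justifies both kinds of step.

**Lemma 5.** *(a) If $\sigma'$ solves a j-successor of a state, then j followed by $\sigma'$ solves the state.*

*(b) Let $\sigma$ solve a state. Suppose that j is free for all tasks or that j is first in $\sigma$. Then $\sigma$ with j deleted solves some j-successor.*

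**Proof:** (a) With j in the first place, the word of E is the word of $E|_{j=0}$ followed by the word of $E|_{j=1}$. Apply (W2) with $p=0$ in case 1, with $p=s$ in case 2, and with the chosen p in case 3.

(b) Consider a task $(E,\alpha,s)$. If j is free for it, the retained subset of E is constant on j. Deleting j from $\sigma$ therefore does not change the word of this subset, which has type $(\alpha,s)$ by (W1).

If j is not free for the task, then j is first in $\sigma$. By (W2) there is a p such that the words of $E|_{j=0}$ and $E|_{j=1}$ have types $(\alpha,p)$ and $(\alpha+p,s-p)$. The value $p=0$ would make j left-free, and $p=s$ would make it right-free. So p is allowed in case 3. □

**Theorem 6.** *For every $k\ge1$, a k-interval extension of a pdBf can be found, or shown not to exist, in time $O((2k)^{2k-1}n^{2k}m)$ and polynomial space.*

**Proof:** We may assume $k\le m$, since otherwise any order works. Run Algorithm 4 on the initial state.

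*Correctness.* By Lemma 5, step 3 does not change whether the state is solvable. If $I=\emptyset$, every task has at most one point and a positive budget, so the state is solved. Otherwise Lemma 5 shows that the state is solvable exactly when one of its successors is. Induction on $|I|$, together with Lemma 5(a), shows that the answer and the returned order are correct.

*Number of calls.* The budgets $s_1,\dots,s_d$ of a state always sum to 2k. Call the numbers $s_1+\dots+s_i$ with $1\le i<d$ its *cuts*. They lie in $[2k-1]$, and step 3 leaves them unchanged.

In step 5 no variable is free for all tasks. So each successor keeps the old cuts and has at least one new cut, and it is determined by j and its new cuts. A path from the root of the recursion therefore has at most $2k-1$ branching steps. The path is determined by recording, for each $c\in[2k-1]$, either that c has not become a cut, or the number and the variable of the branching step at which it did. The number of calls is thus at most
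$$(1+(2k-1)n)^{2k-1}\le(2kn)^{2k-1}.\tag{1}$$

*Cost of a call.* For each task and each $j\in I$ keep two counters. The first counts the points of $E|_{j=0}$ with label different from $\alpha$. The second counts the points of $E|_{j=1}$ with label different from $\alpha+s$. For each j also keep the number of tasks in which both counters are positive, and put j in a queue when this number is zero. Initialization takes time $O(n(m+k))=O(nm)$.

During the while loop the counters only decrease. A point is discarded at most once, at a cost of $O(n)$ updates. Finding the points to discard costs $O(m)$ in each of at most n iterations. In step 5, time $O(k)$ suffices to decide whether a given j has a successor, and the construction of each successor is charged to the call made on it. Hence a call costs $O(nm)$, and (1) gives the time bound. Only the calls on one path are stored. □

Two variants need little extra work. In the *renamable* variant, variables may be complemented as well as reordered. In the *robust* variant for missing data [2], the input vectors lie in $\{0,1,*\}^n$, and the extension must be correct on all their completions. For $k=1$ this is one version of the second open problem of [5].

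**Corollary 7.** *For fixed k, both variants can be solved in time $O(n^{2k}m)$.*

**Proof:** For the renamable variant, let j range over the literals of the unused variables. Lemma 5 still holds. In particular, if a literal is free for all tasks, the retained sets are constant on its variable, so that variable can be deleted from a solution whatever polarity it has there. In (1), n is replaced by 2n.

For the robust variant, first test whether some vector of T and some vector of F have a common completion, and reject if so. Otherwise apply the algorithm to the pdBf formed by all completions. Each set E is the intersection of the set of completions with a subcube, and we represent it by the list of input vectors compatible with that subcube. The counters now count listed vectors, with $*$ matching both values. They vanish exactly when the original counters would. A vector lies in at most 2k lists, so a call still costs $O(nm)$.

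To keep the time linear in m, the initial test is not carried out pairwise. Instead, step 4 returns **NO** if some list contains both labels. This never happens when there is no common completion. A common completion, on the other hand, carries both labels and is never discarded in cases 1 and 2, so it makes every branch fail. □

## 4 Hardness of k-Interval Extensions

All our lower bounds pass through one intermediate problem.

**Definition 8.** *A* selection circuit *has a set X of* choices, *partitioned into nonempty* groups $X_1,\dots,X_q$, *and a sequence of* nodes, *one of which is the output. A node is either a* source u *with a set $A_u\subseteq X$, or a* gate *with a list of* terms, *each term being a set of earlier nodes.*

*Given $S\subseteq X$, a source u is true if $A_u\cap S\neq\emptyset$, and a gate is true if all nodes of some term of it are true. The circuit* accepts S *if the output is true. A* transversal *is a set with exactly one choice from each group.*

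Acceptance is monotone in S. A *wire* is a pair $(u,g)$ such that u occurs in a term of g. It is counted once, however many terms contain u. Let W be the number of nodes plus the number of wires, and let $\tau$ be $|X|$ plus the number of terms. In the reduction the number of points will depend only polylogarithmically on $\tau$.

A family $\mathcal U$ of subsets of V is *r-universal* if, for every r-element set $R\subseteq V$, each subset of R equals $U\cap R$ for some $U\in\mathcal U$. Naor, Schulman and Srinivasan [12] construct such a family of size $2^rr^{O(\log r)}\log|V|$ in time $2^rr^{O(\log r)}|V|\log|V|$.

**Lemma 9.** *Given a selection circuit C and an integer $r\ge2$, one can construct a pdBf with $n=O(rW\tau)$ and $m\le H$ in time $\tau H$, where $H=2^rr^{O(\log r)}(qW\log 2\tau)^{O(1)}$, such that:*

*(a) if C accepts a transversal, then $\mathrm{int}(T,F)\le\lceil(q+1)/2\rceil$;*

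*(b) if C rejects every set having at most r choices from each group, then $\mathrm{int}(T,F)\ge2^{r-1}$.*

**Proof:** If C rejects X, output the truth table of parity on $r+1$ variables, which satisfies (b) by Lemma 3. Otherwise delete the nodes that are false under X and all terms containing them. This does not affect acceptance. Now every source has a nonempty set and every gate has a term.

*Cells and locks.* Append a last gate $\varphi$ that has one term $y_x$ for each $x\in X$. Each of these terms consists of the output node alone. Put $L=rW+1$.

The set V of *cells* consists of the choices and of all triples $(g,y,c)$, where g is a gate (possibly $\varphi$), y is a term of g, and $c\in[L]$. A source u has one *slot*, namely $A_u$. A gate g has L disjoint slots
$$\{(g,y,c): y\text{ a term of }g\},\qquad c\in[L].$$

A *lock* is a pair $(K,B)$ of disjoint sets of cells, and K is called its *key*. We use two kinds.

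- For each wire $(u,g)$, including the wire into $\varphi$, and each slot K of u, there is a *wire lock* with key K and with $B=\{(g,y,c):u\in y,\ c\in[L]\}$.
- For each $i\in[q]$ and $c\in[L]$, there is a *group lock* with $K=\{(\varphi,y_x,c):x\in X_i\}$ and $B=X_i$.

All keys are nonempty. Fix an r-universal family $\mathcal U$ on V. The *patterns* of a lock $(K,B)$ are the sets $U\cap B$ with $U\in\mathcal U$.

*Variables and points.* Each cell v owns two variables $v^+$ and $v^-$. Each choice x owns a third variable $x^\circ$. The *base point* e has value 1 on the variables $v^-$ and value 0 on all others. For each lock $(K,B)$ and each of its patterns Z, we obtain one truepoint and one falsepoint from e by the following flips.

1. In both points, flip $v^+$ and $v^-$ for all $v\in Z$. For a group lock, also flip $x^\circ$ for all $x\in Z$.
2. For each $v\in K$, flip $v^+$ in the truepoint and $v^-$ in the falsepoint. There is one exception: in a group lock with i odd, the roles of $v^+$ and $v^-$ are exchanged for the cells $v=(\varphi,y_x,c)$ with $x\in Z$.

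From a constructed point we can recover K and Z, as the sets of cells where respectively one or both of $v^+,v^-$ are flipped. The key tells whether the lock is a group lock and, if so, it determines i. Since $K\ne\emptyset$, rule 2 then determines the label. Thus $T\cap F=\emptyset$.

There are $O(L\tau)$ cells and at most $(W+1+q)L$ locks, and each lock gives at most $2|\mathcal U|$ points. The bounds on size and time follow.

*Proof of (a).* Let $\{x_1,\dots,x_q\}$, with $x_i\in X_i$, be accepted, and evaluate the nodes under this set. List the cells in five stages, always taking gates in the order of the circuit:

1. the choices $x_1,\dots,x_q$;
2. for each true gate $g\neq\varphi$, the L cells of one term all of whose nodes are true;
3. the cells $(\varphi,y_{x_i},c)$ for $i\in[q]$ and $c\in[L]$;
4. the remaining choices;
5. the remaining cells, gate by gate.

In every lock $(K,B)$ of a wire $(u,g)$, some cell of K precedes all of B. Indeed, if u is true, then K contains a cell of stage 1 or 2 that precedes all cells of g. If u is false, then B lies in stage 5, after all of K.

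Order the variables as follows. First come $x_q^\circ,\dots,x_1^\circ$. Then come the pairs $v^+,v^-$, following the list of cells. The remaining variables $x^\circ$ come last.

For $i\in[q]$, let $P_i$ be the set of points with $x_i^\circ=1$, and let $P_0$ contain all other points. No point has two ones among the first q variables. So these sets are disjoint, and they appear in the sorted list as $P_0,P_1,\dots,P_q$. Put $e_0=e$, and let $e_i$ be e with the three variables of $x_i$ flipped.

We claim that for even h the falsepoints of $P_h$ lie below $e_h$ and its truepoints lie above $e_h$, and that for odd h the reverse holds.

A point of a wire lock lies in $P_0$. It first differs from $e_0$ at the earliest cell v of $K\cup Z$, and this cell belongs to K. A truepoint has $v^+$ raised from 0 to 1, and a falsepoint has $v^-$ lowered from 1 to 0, as the claim requires.

Now consider a point of the group lock with indices $i,c$ and with pattern Z. It lies in $P_h$, where $h=i$ if $x_i\in Z$ and $h=0$ otherwise. It differs from $e_h$ only in variables owned by cells of $K\cup(Z\setminus\{x_i\})$. The first difference is at the cell $(\varphi,y_{x_i},c)$, the only one of these cells listed before stage 4. The exception in rule 2 applies to this cell exactly when h is odd. This proves the claim.

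Hence the word of $P_h$ has type $(h\bmod 2,1)$. By (W2) the whole word has type $(0,q+1)$, so it has at most $\lceil(q+1)/2\rceil$ maximal blocks of ones.

*Proof of (b).* Suppose that some order admits an extension with fewer than $2^{r-1}$ intervals. A prefix *touches* a cell if it contains a variable owned by that cell. Every prefix and every lock $(K,B)$ satisfy the following:

$(*)$ *If no cell of K is touched, then fewer than r cells of B are touched.*

Otherwise take r touched cells of B, and $2^r$ patterns with distinct intersections with this set of cells. Rule 1 flips every variable owned by a cell of the pattern, because the set B of a wire lock contains no choices. So these patterns give distinct assignments to the prefix. The two points of one pattern differ only in variables of K, so all these assignments are mixed. This contradicts Lemma 3.

Call a node *open* if each of its slots contains a touched cell. Take the longest prefix for which $\varphi$ is not open. It is a proper prefix. Let S be the set of touched choices. Some slot of $\varphi$ is untouched, so $(*)$ for the corresponding group locks gives $|S\cap X_i|<r$ for all i. Hence C rejects S.

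We show by induction that no node of C that is false under S is open. For a source this is the definition. Let g be a false gate. Each of its terms contains a false node u, which by induction has an untouched slot. For each such u, take a lock of the wire $(u,g)$ with an untouched key. The sets B of these at most W locks cover all cells of g. By $(*)$, fewer than L cells of g are touched, so g is not open.

In particular, the output has an untouched slot. The lock of this slot on the wire into $\varphi$ shows that at most $r-1$ cells of $\varphi$ are touched. After one more variable, at most $r<L$ of them are touched, so $\varphi$ is still not open. This contradicts the choice of the prefix. □

The gap between the hypotheses of (a) and (b) is supplied by the construction of Marx [10, proof of Theorem 4]. We adapt it to groups, using bit positions as hash functions.

**Lemma 10.** *Let C be a selection circuit, let $r\ge 2$, and put $b=\lceil\log 2|X|\rceil$ and $R=(2b)^{qr}$. In time $\tau(RW\log2\tau)^{O(1)}$ one can construct a selection circuit $C'$ with the same groups and with $W'=O(RW)$ and $\tau'=O(R\tau)$, such that the following holds. If C accepts a transversal, so does $C'$. Otherwise $C'$ rejects every set having at most r choices from each group.*

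**Proof:** Give the choices distinct b-bit names. For $J\in[b]^{q\times r}$ and $\beta\in\{0,1\}^{q\times r}$, let $X_{J,\beta}$ contain each $x\in X_i$, $i\in[q]$, whose name has bit $\beta_{it}$ in position $J_{it}$ for all $t\in[r]$. Define
$$C'(S)=\bigwedge_J\ \bigvee_\beta\ C(S\cap X_{J,\beta}).$$
Each of the R copies of C is obtained by intersecting the source sets with $X_{J,\beta}$. This gives the bounds on size and time.

If S is a transversal, then for every J some $X_{J,\beta}$ contains S. So $C'$ accepts every transversal that C accepts.

Suppose that C accepts no transversal and that $|S\cap X_i|\le r$ for all i. Any set of at most r names is separated by at most $r-1$ positions, since we can repeatedly add a position that splits a class of names not yet separated. Choose J whose i-th row separates $S\cap X_i$, for every i. Then each set $S\cap X_{J,\beta}$ is contained in a transversal, and C rejects it by monotonicity. □

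In the *t-Orthogonal Vectors* problem (t-OV) we are given t lists of N vectors from $\{0,1\}^d$. The question is whether one vector can be chosen from each list so that every coordinate is zero in some chosen vector. The *t-OV conjecture* says that there is no algorithm with running time $N^{t-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$.

By the reduction of Williams [14], the conjecture holds for every $t\ge2$ unless satisfiability of CNFs with $\ell$ variables, size z and unrestricted clause width can be decided in time $2^{(1-\delta)\ell}z^{O(1)}$ for some $\delta>0$. The recent refutations of the Exponential Time Hypothesis concern bounded width and leave this question open [11].

**Theorem 11.** *Fix integers $k'\ge k\ge1$ and a real number $0<\varepsilon\le1$. Consider an algorithm that distinguishes $\mathrm{int}(T,F)\le k$ from $\mathrm{int}(T,F)>k'$.*

*(a) If it runs in time $n^{2k-\varepsilon}m^{O(1)}$, then the 2k-OV conjecture is false.*

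*(b) If $k\ge2$ and it runs in time $n^{2k-1-\varepsilon}m^{O(1)}$, then satisfiability of Boolean circuits with $\ell$ inputs and size $z\ge\ell$ can be decided in time $2^{(1-\varepsilon/(2k-1))\ell}z^{O(1)}$.*

**Proof:** Put $q=2k-1$ and fix $r\ge2$ with $2^{r-1}>k'$. Given a selection circuit with q groups, apply Lemma 10 and then Lemma 9. Since q and r are constants, we obtain in time $\tau P$ a pdBf with
$$n\le\tau P,\qquad m\le P,\qquad\text{where }P=(W\log2\tau)^{O(1)}.$$
It satisfies $\mathrm{int}(T,F)\le k$ if the circuit accepts a transversal, and $\mathrm{int}(T,F)>k'$ otherwise.

(a) Take the first q lists of a 2k-OV instance as the groups. For each coordinate p, create a source $u_p$ whose set consists of the choices with a zero in coordinate p. The output is a single gate, with the term $\{u_p:y_p=1\}$ for each vector y of the last list. A transversal is accepted exactly when some y completes it to a solution.

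Here $W\le2d+1$ and $\tau=2kN$. So 2k-OV is solved in time $N^{2k-\varepsilon}(d\log N)^{O(1)}$, which contradicts the conjecture.

(b) By De Morgan's laws we may assume, at a constant factor in size, that the circuit has binary AND and OR gates and that only inputs are negated. Divide the inputs into q blocks of size at most $\lceil\ell/q\rceil$, and let $X_i$ consist of all assignments to the i-th block. Replace each literal by a source whose set consists of the assignments to its block that satisfy it. An AND gate becomes a gate with one term, and an OR gate becomes a gate with two singleton terms.

The accepted transversals are exactly the satisfying assignments. Since $W=O(z)$ and $\tau=O(2^{\ell/q}+z)$, the total time is $2^{(q-\varepsilon)\ell/q}z^{O(1)}$. □

We now let k vary. We use three published facts.

- A problem is in W[P] if a nondeterministic machine decides it in time $h(k)|w|^{O(1)}$ with at most $h(k)\log|w|$ nondeterministic steps, where w is the input and h is computable [8].
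- Deciding whether a monotone circuit has a satisfying assignment with q ones is W[P]-complete with parameter q [8].
- A Label Cover instance is a bipartite graph with an alphabet $\Sigma$ and a set of allowed pairs of symbols on each edge. Its value is the largest (weighted) fraction of edges satisfied by an assignment of symbols to vertices. For instances of size N with $|\Sigma|\le N$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-3}$ [7, Corollary 1.4].

**Theorem 12.** *(a) Deciding whether $\mathrm{int}(T,F)\le k$ is W[P]-complete with parameter k. For every computable $\rho$ with $\rho(k)\ge k$, it is W[P]-hard to distinguish $\mathrm{int}(T,F)\le k$ from $\mathrm{int}(T,F)>\rho(k)$.*

*(b) With k in the input, the problem is NP-complete. For every $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{int}(T,F)$ within a factor $(nm)^{1-\varepsilon}$.*

**Proof:** (a) By the encoding used for (1), a branch of Algorithm 4 can be guessed with $O(k\log 2kn)$ bits. It can then be followed in polynomial time. This proves membership.

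For hardness, take a monotone circuit and a number q not exceeding its number of inputs. Let each of the q groups be a copy of the set of inputs, and replace every input by a source consisting of its q copies. Translate the gates as in Theorem 11(b). By monotonicity, some transversal is accepted exactly when there is a satisfying assignment with q ones.

Put $k=\lceil(q+1)/2\rceil$, take the least $r\ge2$ with $2^{r-1}>\rho(k)$, and apply Lemmas 10 and 9. We have $R\le2^{qr}(qr)!\exp(b)$, and $\exp(b)$ is polynomial in $|X|$. So this is a parameterized reduction.

(b) An order is a certificate, so the problem is in NP. Given a Label Cover instance, create a group $\{v\}\times\Sigma$ for each vertex v and a singleton source for each choice. For each edge create a gate whose terms are its allowed pairs. The output has a single term containing all edge gates. Then $q\le N$ and $W,\tau\le N^{O(1)}$.

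Apply Lemma 9 with $r=\lceil\gamma\log N\rceil$, where the constant $\gamma$ is chosen below. This takes polynomial time. Since $r^{O(\log r)}=N^{o(1)}$, for large N we have $nm\le N^{\gamma+\gamma_0}$, where $\gamma_0$ does not depend on $\gamma$.

If the value is 1, a transversal is accepted and $\mathrm{int}(T,F)\le N$. Suppose instead that the value is at most $(\log N)^{-3}$. If a set with at most r choices per group were accepted, we could give each vertex a random one of its selected symbols. Each edge would then be satisfied with probability at least $r^{-2}$, which exceeds $(\log N)^{-3}$ for large N. So no such set is accepted, and $\mathrm{int}(T,F)\ge N^\gamma/2$.

The ratio between the two cases is at least $N^{\gamma-1}/2$. Choose $\gamma$ with $\gamma-1>(1-\varepsilon)(\gamma+\gamma_0)$. Then the ratio exceeds $(nm)^{1-\varepsilon}$ for large N. □

Every order gives at most m intervals, so the exponent in part (b) cannot be raised to 1. Lemma 3 is unaffected by complementing variables, so the lower bounds of Theorems 11 and 12 also hold for the renamable variant.

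Finally we return to one interval, where a smaller version of the construction suffices.

**Proposition 13.** *The problem 2-OV reduces in time $O(N(N+d))$ to the 1-interval extension problem with $n=O(N)$ and $m=O(N+d)$.*

**Proof:** Take the circuit of Theorem 11(a) with $q=1$, and call its output gate g. If it rejects X, there is no orthogonal pair. Otherwise carry out the construction of Lemma 9 with $L=2$ and with the following patterns. A group lock has the empty set and all singletons of X. A lock $(K,B)$ of a wire into a gate has the empty set and the intersections of B with the two slots of that gate.

There are two group locks and at most $d+2$ wire locks, which gives the stated bounds. The proof of Lemma 9(a) used neither the value of L nor the choice of patterns. So an orthogonal pair yields a 1-interval extension.

Suppose there is no orthogonal pair, but some order admits one interval. By Lemma 3, no prefix has three mixed assignments. Consider the shortest prefix for which $\varphi$ is open. If g were not open, a lock of the wire $(g,\varphi)$ would have an untouched key, and its three patterns would give three mixed assignments. Hence g is open.

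Remove the last variable of this prefix, which is owned by a cell of $\varphi$. Now g is open and $\varphi$ is not, so some group lock has an untouched key. Its empty pattern shows that the assignment given by e is mixed, and each touched choice gives one more mixed assignment. Thus the set S of touched choices has at most one element, and g is false under S.

For $c=1,2$, take a touched cell $(g,y,c)$. The term y contains a false source, whose lock has an untouched key. The pattern of this lock in slot c gives a mixed assignment that differs from e, and only on variables of that slot. Together with the assignment given by e, we have three mixed assignments, a contradiction. □

For $d=N$, the problem 2-OV asks whether the Boolean product of two $N\times N$ matrices has a zero entry. An $O(n(n+m))$ algorithm for one interval would decide this in time $O(N^2)$. We know of no such algorithm.

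## 5 Conclusions

The k-interval extension problem is solvable in time $O(n^{2k}m)$ for every fixed k. Under the 2k-OV conjecture, the exponent of n cannot be lowered while the dependence on m stays polynomial. The following questions remain.

1. **Many points.** Theorem 11 uses instances with m much smaller than n. Can fast matrix multiplication improve Theorem 6 when m is comparable to n?
2. **Total functions.** Our hard instances leave most values unspecified. Is recognition of k-interval functions from positive DNFs fixed-parameter tractable in k?
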